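# A Sharp Condition for Asymptotic Normality in Spatio-Temporal Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy questions about spatio-temporal data often concern interventions that last for many periods. Zhou, Imai, Lyall and Papadogeorgou estimate the heterogeneous effects of such interventions with a Hájek estimator, and state a central limit theorem for bounded weights and a fixed intervention length. We prove asymptotic normality for unbounded weights and growing lengths under a Lindeberg-type condition, retaining arbitrary spillover and carryover effects and an estimated propensity score. The condition cannot be weakened by changing the estimator. In a class of history-dependent designs, an estimator that is asymptotically normal at the minimax rate exists if and only if the condition holds. For time-homogeneous designs with $T$ periods, this limits the intervention length to an explicit multiple of $\log T$, the critical value included. For long interventions, the variance can be estimated consistently and the propensity score can be estimated at a rate slower than $\sqrt T$. We also correct the earlier variance formula for multi-period interventions, whose 95% interval has limiting coverage of 86% in a Poisson example.

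## 1 Introduction

Researchers who study conflict, disease or the environment often observe one long series of maps that record where treatments and outcomes occurred. A treatment may affect distant places and later periods. Papadogeorgou et al. (2022) accommodate such effects by comparing stochastic interventions applied over the last $M$ periods. Zhou et al. (2024), henceforth ZILP, extend this approach to the conditional average treatment effect (CATE). Their main result, Theorem 1, states that a Hájek estimator with an estimated propensity score is asymptotically normal.

That theorem has three limitations. First, it requires bounded weights. For Poisson treatments, this rules out every intervention that raises the intensity on a set of positive area. Second, it holds $M$ fixed, although the variance of the weights typically grows exponentially with $M$. Third, its proof treats the terms from overlapping windows as martingale differences. As a result, the stated variance is incorrect in general when $M\ge2$ (Section 4).

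We prove a central limit theorem that addresses all three limitations (Theorem 1). The weights need not have a finite variance, $M$ may grow, and the variance accounts for the overlap of windows. The main requirement is a Lindeberg-type condition, (L), that involves the weights alone. We also construct valid confidence sets and a test of no heterogeneity, both asymptotically exact for long interventions (Proposition 2).

We then show that (L) is necessary in a class of history-dependent designs (Theorem 2). In this class, the Hájek estimator attains the minimax rate whether or not (L) holds. If (L) fails, *no* estimator is asymptotically normal at that rate, including those based on trimming, outcome modeling or bias correction. Finally, we translate (L) into a sharp bound on $M$ (Theorem 3).

**Related Literature.** The closest limit theory is that of Dempsey and Huch (2025). They identify the analogous failure of the martingale property in Bojinov and Shephard (2019), and prove central limit theorems whose variances include lagged covariances. They allow diverging lags and, unlike us, random limiting variances. Their sufficient conditions require square integrability, and their primitive conditions lose powers of the lag. Like them, we use the decomposition of Gordin (1969). We combine it with projection bounds in the style of McLeish (1975) and an inequality for products of likelihood ratios (Lemma A.1). This removes every factor of $M$, which is what makes a matching converse possible. Lin and Ding (2025) study conservative variance estimation in time-series experiments, and Hu and Wager (2023) use growing windows of weights for off-policy evaluation.

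Our thresholds agree with the critical points for sums of *independent* random products (Bovier et al., 2002; Ben Arous et al., 2005; Cranston and Molchanov, 2005; Kabluchko, 2010), and we borrow the exponential tilting used in that literature. Chatterjee and Diaconis (2018) obtain the corresponding consistency threshold for importance sampling. Our normalization is a version of the $K$-function of Klass (1980).

For independent data, Khan and Tamer (2010) and Ma and Wang (2020) show that heavy-tailed weights lead to slow rates and non-normal limits. Our minimax bound adapts two-point arguments of the kind used by Wang et al. (2017) and Ma et al. (2021). Classical results exclude regular estimators when the efficiency bound is infinite (van der Vaart, 1991). Our converse uses a different argument, which needs only the failure of (L).

## 2 The Proposed Methodology

### 2.1 Setup

At times $t=1,\dots,T$, we observe a treatment pattern $W_t$ and then an outcome pattern $Y_t$ in a region $\Omega$. Potential outcomes and covariates are fixed, and may depend on the whole preceding treatment path. Write $\mathcal F_t=\sigma(W_1,\dots,W_t)$ and $E_t=E[\,\cdot\mid\mathcal F_t]$, with $E_t=E$ for $t\le0$.

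The intervention length is $M=M_T=o(T)$, and $n=T-M+1$. Unless stated otherwise, sums over $t$ run from $M$ to $T$. The design and the potential outcomes may depend on $T$. Constants, generically written $C$, do not.

Partition $\Omega$ into pixels, and let $N_t$ be the vector of outcome counts in the pixels. The rows of the matrix $Z_t$ contain a fixed $d$-dimensional basis $z(\cdot)$, evaluated at each pixel's moderator just before $W_{t-M+1}$ is assigned. Put
$$G_t=(Z_t^\top Z_t)^{-1}Z_t^\top N_t .$$

### 2.2 Causal estimands

Let $f_0$ and $f_1$ be the densities of two stochastic interventions. Let $\beta_{at}$ be the mean of $G_t$ when the treatments up to time $t-M$ keep their observed values and the next $M$ are drawn independently from $f_a$. Define
$$\bar\beta_a=\frac1n\sum_t\beta_{at},\qquad \beta^*=\bar\beta_1-\bar\beta_0 .$$
The projected CATE of ZILP is $z(\cdot)^\top\beta^*$.

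### 2.3 Assumptions

**Assumption 1.** Given $\mathcal F_{t-1}$, the treatment $W_t$ has a density $e_t$ that depends only on the observed history, and $f_0,f_1$ vanish wherever $e_t$ does. Moreover, $\|G_t\|\le B$ for a constant $B$.

Define the weights
$$L_{at}=\frac{f_a(W_t)}{e_t(W_t)},\qquad \rho_{at}=\prod_{j=t-M+1}^tL_{aj},\qquad \rho_t=\rho_{0t}+\rho_{1t}.$$
Then $E_{t-1}L_{at}=1$ and $\beta_{at}=E_{t-M}(\rho_{at}G_t)$.

**Assumption 2.** For some $r\in(0,1)$, we have $E_{t-k}\min(1,L_{a,t-k+1}\cdots L_{at})\le Cr^{2k}$ for $a=0,1$ and $0\le k\le M\le t$.

This assumption is automatic when $M$ is bounded. In general it holds if $E_{t-1}\sqrt{L_{at}}\le r^2$. For Poisson intensities $h_a$ and $\lambda_t$, it therefore suffices that $\int(\sqrt{h_a}-\sqrt{\lambda_t})^2$ be bounded away from zero.

Let $\phi(x)=x^2/(1+x)$. The scale of the weights is the unique $K=K_T>0$ satisfying
$$\sum_tE\,\phi(\rho_t/K)=1. \tag{1}$$
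In place of bounded weights, we use the condition
$$\frac1K\sum_tE\big[\rho_t\,1(\rho_t>\epsilon K)\big]\to0\quad\text{for every }\epsilon>0. \tag{L}$$

If the $\rho_t^2$ are uniformly integrable, then $K\asymp\sqrt n$ and (L) holds. This covers the setting of ZILP. Condition (L) can also hold with infinite variance. For example, if $P(\rho_t>x)\asymp x^{-2}$ uniformly for large $x$, it holds with $K\asymp\sqrt{n\log n}$.

### 2.4 Two-step estimation procedure

Let $\hat\rho_{at}$ be the weights computed from an estimated propensity score. ZILP regress stabilized pseudo-outcomes on $Z_t$ in each period and average the coefficients. Since all pixels share the same weight, their estimator equals
$$\hat\beta=\hat\beta_1-\hat\beta_0,\qquad \hat\beta_a=\frac{\sum_t\hat\rho_{at}G_t}{\sum_t\hat\rho_{at}},$$
where $0/0=0$.

### 2.5 Asymptotic properties

All proofs are in the appendix. We begin with a rate that does not require (L).

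**Proposition 1.** Under Assumptions 1 and 2, the estimator based on the true propensity score satisfies $E\|\hat\beta-\beta^*\|\le CK/n$.

To describe the limit, put $b_a=E\bar\beta_a$ and
$$A_t=\rho_{1t}(G_t-b_1)-\rho_{0t}(G_t-b_0),\qquad \mu_t=E_{t-M}A_t,\qquad \xi_t=A_t-\mu_t .$$
For a parametric propensity score with score $\psi_t$ and information $V_{ps}$, put $\Psi_t=\sum_{j=t-M+1}^t\psi_j$. Like ZILP, we assume that averaged second moments stabilize. The regularity conditions in Appendix A provide bounded nonrandom matrices $V_T$ and $U_T$ such that
$$Q_T:=\sum_{|t-u|<M}\xi_t\xi_u^\top=K^2\{V_T+o_p(1)\}, \tag{2}$$
$$\sum_tA_t\Psi_t^\top=K\sqrt T\,\{U_T+o_p(1)\}. \tag{3}$$
We write $X_T\rightsquigarrow N(0,\Sigma_T)$ if $Ee^{iv^\top X_T}-e^{-v^\top\Sigma_Tv/2}\to0$ for every $v$.

**Theorem 1.** Suppose that Assumptions 1, 2 and A.1 and condition (L) hold.

(a) With the true propensity score, or with any weights satisfying $\sum_t|\hat\rho_{at}-\rho_{at}|=o_p(K)$ for $a=0,1$,
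$$\frac nK(\hat\beta-\beta^*)\rightsquigarrow N(0,\Sigma_T),\qquad \Sigma_T=V_T .$$

(b) With a parametric estimate satisfying Assumption A.2, the same conclusion holds with
$$\Sigma_T=V_T-U_TV_{ps}^{-1}U_T^\top .$$
If $K^2/T\to\infty$, which is the case whenever $M\to\infty$, then $U_T\to0$.

For $M=1$ and bounded weights, part (b) gives the limit stated by ZILP. For $M\ge2$, their formula omits the terms $t\ne u$ in (2) and the lagged scores in (3). Their finding that estimating the propensity score cannot increase the variance remains true.

Part (a) permits nonparametric estimation, without sample splitting or an outcome model.

**Corollary 1.** Suppose that Assumptions 1, 2 and A.1 and condition (L) hold, and that $W_t$ is conditionally Poisson with intensity $\lambda_t$, where $\int\lambda_t\le C$. Then Theorem 1(a) applies to any estimated intensities satisfying
$$\max_{1\le t\le T}\|\log(\hat\lambda_t/\lambda_t)\|_\infty=o_p\{K/(n\log T)\}.$$

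When $M\asymp\log T$, Lemma A.2 shows that this tolerance exceeds $T^{-1/2}$ by a power of $T$.

### 2.6 Statistical test of no heterogeneous treatment effect

The matrix $Q_T$ involves the unobserved $\mu_t$. Replacing $\xi_t$ with $A_t$ leaves a cross term of unknown sign, because $\mu_t$ depends on earlier treatments. We bound this term as follows.

Let $\hat A_t=\hat\rho_{1t}(G_t-\hat\beta_1)-\hat\rho_{0t}(G_t-\hat\beta_0)$, with $\hat A_t=0$ for $t<M$. With $B'=4B$, define
$$H(s)=\min(1,B'/\|s\|)\,ss^\top+B'(\|s\|-B')_+I,$$
$$\hat V=\sum_{|t-u|<M}\hat A_t\hat A_u^\top+\sum_tH\Big(\sum_{k=1}^{M-1}\hat A_{t-k}\Big).$$

**Proposition 2.** Assume the conditions of Theorem 1(a) with the true propensity score, of Theorem 1(b), or of Corollary 1. Then $K^{-2}\hat V\succeq\Sigma_T-o_p(1)I$. If $K^2/T\to\infty$, then $K^{-2}\hat V-\Sigma_T\to_p0$.

If the eigenvalues of $\Sigma_T$ are bounded away from zero, the set
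$$\{\beta:\ n^2(\hat\beta-\beta)^\top\hat V^{-1}(\hat\beta-\beta)\le\chi^2_{d,1-\alpha}\}$$
has limiting coverage at least $1-\alpha$ for $\beta^*$, with equality if $K^2/T\to\infty$.

Applying the same construction to the non-intercept coordinates gives a test of no heterogeneity.

## 3 Sharpness of the Condition

### 3.1 Necessity for all estimators

For a process, let $\varrho(k)$ be the supremum over $t$ of the maximal correlation between its values up to time $t$ and its values from time $t+k$ onward.

**Assumption 3.**

(a) The propensity score $e_t$ is known and depends only on $t$ and $W_{t-m},\dots,W_{t-1}$, for a fixed $m\ge0$. The treatment process satisfies $\sum_{k\ge1}\varrho(k)\le C$.

(b) $E_{t-1}L_{at}^q\le C$ for some $q>2$.

(c) The total variation distance between $f_0$ and $f_1$ is at least a constant $2\eta>0$.

Part (a) permits exogenous covariates and confounders that respond to recent treatments. Its mixing requirement is automatic for Poisson designs with bounded total intensity. Indeed, a run of $m$ empty patterns then has probability bounded below, which gives Doeblin's condition and geometric mixing (see Bradley, 2005).

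We take $d=1$ and let $\mathcal G_T$ be the class of potential outcomes of the form
$$G_t=g_t(W_{t-M-m+1},\dots,W_t)\in\{0,1,2\}.$$
This scalar problem is contained in the CATE problem with a time-invariant moderator, by placing all events in one pixel. An estimator may be any function of the data and of independent randomness.

**Theorem 2.** Suppose that Assumptions 1–3 hold and $M\to\infty$.

(a) There is a constant $c_0>0$ such that, for all large $T$,
$$\inf_{\tilde\beta}\ \sup_{g\in\mathcal G_T}P_g\big(|\tilde\beta-\beta^*|\ge c_0K/n\big)\ge1/8 .$$
Hence $K/n$ is the minimax rate, and the Hájek estimator attains it.

(b) Call $\tilde\beta$ *normal at the minimax rate* if, for every sequence $g_T\in\mathcal G_T$, there is a bounded sequence $\sigma_T^2$ such that $(n/K)(\tilde\beta-\beta^*)\rightsquigarrow N(0,\sigma_T^2)$. The following are equivalent:

1. Condition (L) holds.
2. The Hájek estimator is normal at the minimax rate.
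3. Some estimator is normal at the minimax rate.

### 3.2 The longest admissible intervention

If $E_{t-1}L_{at}^q\le C$ for some $q>2$, then (L) holds whenever $M=o(\log T)$, by Markov's inequality and the bound $K\ge\sqrt n$ of Lemma A.2. The transition occurs when $(\log T)/M\to c\in(0,\infty)$, which we now assume.

Suppose that
$$\Lambda_a(q)=\lim_{T\to\infty}\frac1M\log\Big(\frac1n\sum_tE\rho_{at}^q\Big)$$
exists and is finite and differentiable on an open interval containing $[1,2]$. Define
$$I_a=2\Lambda_a'(2)-\Lambda_a(2),\qquad \kappa_a=\min_{1\le q\le2}\frac{c+\Lambda_a(q)}q,\qquad \kappa=\max(\kappa_0,\kappa_1).$$
Call intervention $a$ *dominant* if $\kappa_a=\kappa$.

**Theorem 3.** Suppose that Assumption 1 and the conditions just stated hold.

(a) We have $K/n=T^{\kappa/c-1+o(1)}$. The exponent is negative if $c>\max_a\Lambda_a'(1)$, whereas $K\asymp n$ if $c<\max_a\Lambda_a'(1)$. Condition (L) holds if $c>I_a$ for every dominant $a$.

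(b) Suppose also that the law of each $L_{at}$ given $\mathcal F_{t-1}$ is free of $t$, $T$ and the history, and has at least two positive support points. Then (L) holds if $c\ge I_a$ for every dominant $a$, and fails if $c<I_a$ for every dominant $a$.

Consider a fixed Poisson design with intensity $\lambda$, and an intervention for which $h_a/\lambda$ is bounded, positive and not almost everywhere one. Then
$$\Lambda_a(q)=\int\big\{h_a^q\lambda^{1-q}-qh_a+(q-1)\lambda\big\},\qquad I_a=\int\Big\{\frac{h_a^2}{\lambda}\log\frac{h_a^2}{\lambda^2}-\frac{h_a^2}\lambda+\lambda\Big\}.$$
When $a$ is the only dominant intervention, Theorems 2 and 3 show that an estimator normal at the minimax rate exists exactly when
$$\lim_{T\to\infty}\frac{M}{\log T}\le\frac1{I_a}.$$

## 4 A Poisson Example

Let $\Omega$ have unit area, and let the $W_t$ be independent Poisson patterns with intensity $5$. Compare the intensities $h_0=3$ and $h_1=4$.

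**Long interventions.** Here $\Lambda_0>\Lambda_1$ on $(1,2]$, so intervention $0$ is dominant. A tie is possible only if $c\le\Lambda_1'(1)$, in which case $c<\min(I_0,I_1)$. We have $1/I_0\approx0.735$ and $1/\Lambda_0'(1)\approx2.14$. Theorems 2 and 3 give three regimes over $\mathcal G_T$.

| $\lim M/\log T$ | Conclusion |
|---|---|
| at most $1/I_0$ | The Hájek estimator is normal at the minimax rate $e^{0.4M}T^{-1/2+o(1)}$. |
| strictly between $1/I_0$ and $1/\Lambda_0'(1)$ | It is consistent and rate optimal, but no estimator is normal at that rate. |
| above $1/\Lambda_0'(1)$ | No estimator is uniformly consistent. |

**The variance for fixed $M$.** Take one pixel, $z=1$, and $G_t=1+(-1)^{\lfloor\sqrt t\rfloor}$ for every treatment path. Model the intensity as $5e^{\gamma}$ on one half of $\Omega$ and $5e^{-\gamma}$ on the other, so the true parameter is $\gamma=0$.

The weights are bounded and depend only on total counts. The score is the difference between the counts in the two halves. It has mean zero given the total counts, so it is uncorrelated with every weight. The averaged covariance matrix of $(\rho_{0t}G_t,\rho_{1t}G_t,\rho_{0t},\rho_{1t})$ converges to
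$$\begin{pmatrix}2&1\\1&1\end{pmatrix}\otimes\operatorname{Var}(\rho_{0t},\rho_{1t}),$$
which is positive definite. The derivatives of the score are nonrandom. Thus the assumptions of ZILP hold.

Since $E(L_{at}L_{bt})=\exp\{(5-h_a)(5-h_b)/5\}$, for $0\le k<M$ we have
$$E[(\rho_{1t}-\rho_{0t})(\rho_{1,t+k}-\rho_{0,t+k})]=v_{M-k},\qquad v_j=e^{0.8j}+e^{0.2j}-2e^{0.4j}>0 .$$
Also $b_0=b_1\to1$, and $G_t-1=\pm1$ changes sign only $O(\sqrt T)$ times. The law of large numbers for finitely dependent variables gives (2) and (3), with $U_T=0$. By Theorem 1,
$$\sqrt n(\hat\beta-\beta^*)\to_dN\Big(0,\ v_M+2\sum_{j=1}^{M-1}v_j\Big).$$
Both the variance and the variance bound of ZILP equal $v_M$, which is too small for every $M\ge2$. For $M=3$, the true variance is $11.12$ rather than $6.21$, and their 95% interval has limiting coverage of about 85.7%.

## 5 Discussion

We have extended the asymptotic normality of the Hájek CATE estimator to unbounded weights and growing intervention lengths. Within the designs of Theorem 2, the extension reaches as far as any rate-optimal estimator can.

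Several questions remain. Theorem 1 retains bounded outcomes and a stable variance. When $M$ grows, it also excludes interventions that nearly coincide with the actual assignment. The converse does not cover designs that react to the outcome being analyzed. Finally, the thresholds are asymptotic, and we have not studied the finite-sample behavior of $\hat V$.

---

# Supplementary Appendix

## A Regularity conditions

**Assumption A.1 (Stability).** We have $\bar\beta_a-b_a\to_p0$ for $a=0,1$, and (2) holds for a bounded nonrandom sequence $V_T$.

**Assumption A.2 (Propensity score model).**

(a) We have $e_t=e_t(\cdot\,;\gamma^*)$ for a parameter of fixed dimension. The function $\ell_t(\gamma)=\log e_t(W_t;\gamma)$ is twice continuously differentiable on a fixed ball around $\gamma^*$. Put $\psi_t=\nabla\ell_t(\gamma^*)$ and $\Gamma_t=\|\psi_t\|^2+\sup\|\nabla^2\ell_t\|$, with the supremum over that ball. For some $\delta>0$,
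$$E_{t-1}\psi_t=0,\qquad E_{t-1}\big[(1+L_{0t}+L_{1t})\Gamma_t^{1+\delta}\big]\le C .$$

(b) We have $T^{-1}\sum_{s=1}^T\psi_s\psi_s^\top\to_pV_{ps}\succ0$ and
$$\sqrt T(\hat\gamma-\gamma^*)=V_{ps}^{-1}T^{-1/2}\sum_{s=1}^T\psi_s+o_p(1).$$

(c) Equation (3) holds for a bounded nonrandom sequence $U_T$.

These conditions parallel those of ZILP, although we use a conditional moment bound in place of their Lindeberg and domination conditions on the score. Part (a) holds for log-linear Poisson models with bounded covariates on a bounded region, and Poisson interventions of bounded total intensity. Part (b) is the usual expansion of the maximum likelihood estimator. Part (c) is automatic when $K^2/T\to\infty$, as shown in Appendix B.3.

The next result verifies Assumption A.1 under mixing.

**Proposition A.1.** Suppose that Assumptions 1 and 2 and condition (L) hold. If the process $O_t=(\rho_{0t},\rho_{1t},G_t,\beta_{0t},\beta_{1t})$ satisfies $\sum_{k\ge M}\varrho(k)\le C$, then Assumption A.1 holds.

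## B Asymptotic properties of the Hájek estimator

Quantities defined for $M\le t\le T$ are set to zero at other times. Write $\mathcal P_s=E_s-E_{s-1}$. The function $\phi$ is increasing and convex, and for $x,y\ge0$,
$$\tfrac12\min(x,x^2)\le\phi(x)\le\min(x,x^2),\qquad \min(y,y^2)\phi(x)\le\phi(xy)\le\max(y,y^2)\phi(x). \tag{A.1}$$

We use the following martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2 and the remarks after it). If a martingale difference array satisfies $E\max_sD_s^2\to0$ and $\sum_sD_s^2\to_p\sigma^2$ for a constant $\sigma^2\ge0$, then $\sum_sD_s\to_dN(0,\sigma^2)$.

### B.1 Inequalities for overlapping weights

**Lemma A.1.** Under Assumptions 1 and 2, for $0\le k\le M$,
$$\sum_tE\big[\{E_{t-k}(\rho_{at}\wedge K)\}^2\big]\le Cr^{2k}K^2 .$$

**Proof.** Write $\rho_{at}/K=y\Pi$, where $\Pi$ is the product of the last $k$ ratios. Then $y$ is $\mathcal F_{t-k}$-measurable and $E_{t-k}\Pi=1$. By Cauchy–Schwarz,
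$$\{E_{t-k}(y\Pi\wedge1)\}^2\le E_{t-k}(\Pi\wedge1)\;E_{t-k}\Big[\frac{(y\Pi\wedge1)^2}{\Pi\wedge1}\,1(\Pi>0)\Big].$$
On $\{\Pi\ge1\}$, the fraction is at most $2\phi(y\Pi)$. On $\{0<\Pi<1\}$, it is at most $\min(y,y^2)\le2\phi(y)$, and $\phi(y)\le E_{t-k}\phi(y\Pi)$ by Jensen's inequality. The right side is therefore at most $Cr^{2k}E_{t-k}\phi(\rho_t/K)$. Take expectations, sum over $t$ and use (1). ∎

**Lemma A.2.** Suppose that Assumptions 1 and 2 hold.

(a) If $J_t$ is $\mathcal F_t$-measurable and $|J_t|\le1$, then $E\big|\sum_t\{\rho_{at}J_t-E_{t-M}(\rho_{at}J_t)\}\big|\le CK$.

(b) We have $\sqrt n\le K\le2n$. If $K\le n/4$, then $\sqrt n/K\le Cr^M$.

(c) Under (L), we have $K=o(n)$, $M=O(\log T)$ and $M\sqrt n/K\le C(\sqrt n/K)^{1/2}\le C$.

**Proof.** By (1) and (A.1), $\sum_tE(\rho_{at}-K)_+\le2K$. For (a), we may therefore replace $\rho_{at}$ with $\rho_{at}\wedge K$. The sum becomes
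$$\sum_{k=0}^{M-1}\sum_t\mathcal P_{t-k}\{(\rho_{at}\wedge K)J_t\}.$$
Each inner sum has orthogonal terms, so Lemma A.1 bounds its $L^2$ norm by $Cr^kK$. Summing over $k$ gives (a).

For (b), Jensen's inequality and $\phi(x)\le x$ give $n\phi(2/K)\le1\le2n/K$. This implies $\sqrt n\le K\le2n$. If $K\le n/4$, then $\sum_tE(\rho_{at}\wedge K)\ge n/2$. Lemma A.1 with $k=M$ and Jensen's inequality give $n/4\le Cr^{2M}K^2$.

For (c), split (1) at $\rho_t=\epsilon K$ to obtain $1\le2\epsilon n/K+o(1)$ for every $\epsilon>0$. Thus $K=o(n)$. The other claims follow from (b) and the boundedness of $Mr^{M/2}$. ∎

**Proof of Proposition 1.** For any nonnegative weights, $\|\hat\beta_a\|\le B$ and
$$n(\hat\beta_a-\bar\beta_a)=\sum_t\{\hat\rho_{at}(G_t-b_a)-(\beta_{at}-b_a)\}-(\hat\beta_a-b_a)\sum_t(\hat\rho_{at}-1). \tag{A.2}$$
With the true weights, apply Lemma A.2(a) to both sums. ∎

### B.2 Martingale approximation

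Assume (L) for the rest of Appendix B. Choose $\epsilon_T\to0$ so slowly that $\epsilon_T\ge1/K$ and
$$\sum_tE[\rho_t1(\rho_t>\epsilon_TK)]=o(\epsilon_TK).$$
The event $\mathcal E_T=\{\max_t\rho_t\le\epsilon_TK\}$ then has probability tending to one. Define
$$\tilde A_t=A_t1(\rho_t\le\epsilon_TK),\qquad x_t=\frac{1+\rho_t1(\rho_t\le\epsilon_TK)}K\le2\epsilon_T .$$
For all $k\ge0$,
$$\sum_tE[(E_{t-k}x_t)^2]\le Cr^{2(k\wedge M)},\qquad \sum_tE(x_{t-k}x_t)\le Cr^{k\wedge M}. \tag{A.3}$$
The first bound follows from Lemma A.1 and $n/K^2\le Cr^{2M}$, together with Jensen's inequality when $k>M$. The second follows from the first by conditioning on $\mathcal F_{t-k}$ and applying Cauchy–Schwarz. By dominated convergence,
$$\tau_T:=\sum_{k\ge0}\min(\epsilon_T,r^k)\to0 .$$

**Lemma A.3.** The martingale differences $D_s=K^{-1}\sum_{k=0}^{M-1}\mathcal P_s\tilde A_{s+k}$, $1\le s\le T$, satisfy
$$\sum_sD_s=\frac1K\sum_t\xi_t+o_p(1),\qquad E\max_s\|D_s\|^2\to0,\qquad \sum_sD_sD_s^\top=\frac{Q_T}{K^2}+o_p(1).$$

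**Proof.** By polarization, it suffices to treat scalars. Put $\zeta_t=(\tilde A_t-E_{t-M}\tilde A_t)/K$. Then
$$|\zeta_t|\le Cx_t,\qquad D_s=\sum_{k=0}^{M-1}\mathcal P_s\zeta_{s+k},\qquad \sum_sD_s=\sum_t\zeta_t .$$

*Truncation.* On $\mathcal E_T$, we have $\xi_t/K=\zeta_t-\delta_t$, where $\delta_t=E_{t-M}(A_t-\tilde A_t)/K$. Here $\sum_tE|\delta_t|\to0$, which proves the first claim. Also $|\delta_t|\le C/K$, so $\sum_t\delta_t^2=o_p(1/K)$. With $\tilde Q=\sum_{|t-u|<M}\zeta_t\zeta_u$, Cauchy–Schwarz gives
$$Q_T/K^2-\tilde Q=o_p(M/\sqrt K)=o_p(1).$$

*Size of the increments.* We have $|\mathcal P_s\zeta_{s+k}|\le C\epsilon_T$. By (A.3), $\sum_sE(\mathcal P_s\zeta_{s+k})^2\le Cr^{2k}$. Minkowski's inequality over $k$ gives $\sum_sED_s^2\le C$ and $\|\max_s|D_s|\|_2\le C\tau_T$. This proves the second claim.

*Quadratic variation.* Let $R_s=\sum_{k=1}^{M-1}E_s\zeta_{s+k}$. Then $R_0=R_T=0$ and $D_s+R_{s-1}=\zeta_s+R_s$. Squaring this identity and summing over $s$ yields
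$$\tilde Q-\sum_sD_s^2=2\sum_{k=1}^{M-1}\Big\{\sum_s\zeta_s(\zeta_{s+k}-E_s\zeta_{s+k})+\sum_sD_sE_{s-1}\zeta_{s-1+k}\Big\}.$$
We bound the expression in braces in two ways. By (A.3) and Cauchy–Schwarz, its $L^1$ norm is at most $Cr^k$.

For the other bound, write its first sum as
$$\sum_{j=0}^{k-1}\sum_s\zeta_s\mathcal P_{s+k-j}\zeta_{s+k}.$$
For fixed $j$, the terms are martingale differences, and their sum has $L^2$ norm at most $C\epsilon_Tr^j$. The second sum in braces is a martingale with $L^2$ norm at most $C\epsilon_T$. The expression in braces thus has $L^1$ norm at most $C\min(\epsilon_T,r^k)$. Hence $E|\tilde Q-\sum_sD_s^2|\le C\tau_T\to0$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

It suffices to argue along subsequences on which $V_T$ converges to some $V$ and, in part (b), $U_T$ converges to some $U$.

**Part (a).** By Lemma A.2(a), both sums in (A.2) are $O_p(K)$. Since $K=o(n)$, Assumption A.1 gives $\hat\beta_a-b_a=o_p(1)$. The last term of (A.2) is therefore $o_p(K)$, and
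$$\frac nK(\hat\beta-\beta^*)=\frac1K\sum_t\xi_t+o_p(1).$$
Lemma A.3, the martingale central limit theorem and the Cramér–Wold device complete the proof.

**Part (b).** Put $v=\hat\gamma-\gamma^*=O_p(T^{-1/2})$ and $\bar\Gamma_t=\sum_{j=t-M+1}^t\Gamma_j$. Assumption A.2(a) gives $E\max_j\Gamma_j\le CT^{1/(1+\delta)}$. Iterated conditioning gives $E(\rho_{at}\Gamma_j)\le C$ for every $j$ in the window of $t$.

With probability tending to one, Taylor's theorem gives, for all $t$,
$$\hat\rho_{at}=\rho_{at}e^{-w_t},\qquad |w_t-\Psi_t^\top v|\le\bar\Gamma_t\|v\|^2 .$$
Moreover, $(\Psi_t^\top v)^2\le M\bar\Gamma_t\|v\|^2$, and the maximum of the right side over $t$ is $O_p(M^2T^{-\delta/(1+\delta)})=o_p(1)$. Hence $\max_t|w_t|=o_p(1)$, and with probability tending to one,
$$\sum_t|\hat\rho_{at}-\rho_{at}(1-\Psi_t^\top v)|\le CM\|v\|^2\sum_t\rho_{at}\bar\Gamma_t=O_p(M^2)=o_p(K).$$
Also $\sum_t\rho_{at}\|\Psi_t\|=O_p(Mn)$. By Lemma A.2(c), $\sum_t|\hat\rho_{at}-\rho_{at}|=O_p(K)$. The argument of part (a) now gives
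$$\frac nK(\hat\beta-\beta^*)=\sum_sD_s-\Big(\frac1{K\sqrt T}\sum_tA_t\Psi_t^\top\Big)\sqrt T\,v+o_p(1). \tag{A.4}$$
Passing to a further subsequence, we consider two cases.

*Case 1: $K^2/T\to\infty$.* By Lemma A.2, this includes $M\to\infty$. The matrix in (A.4) is $O_p(M\sqrt n/K)=o_p(1)$. Thus $U=0$, and the result follows as in part (a).

*Case 2: $K^2/T$ is bounded.* Then $M$ is bounded by Lemma A.2. On $\mathcal E_T$,
$$\frac1K\sum_tA_t\Psi_t^\top-\sum_sD_s\psi_s^\top=\frac1K\sum_{k=0}^{M-1}\sum_s\Big(E_{s-1}\tilde A_{s+k}+\sum_{j=1}^k\mathcal P_{s+j}\tilde A_{s+k}\Big)\psi_s^\top .$$
The right side is a sum of at most $M^2$ martingales whose increments are bounded by $C\epsilon_T\|\psi_s\|$. It is therefore $o_p(\sqrt T)$.

It follows that the martingale difference array $(D_s,\psi_s/\sqrt T)$ has quadratic variation converging in probability to
$$\begin{pmatrix}V&U\\U^\top&V_{ps}\end{pmatrix}.$$
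Its largest increment tends to zero in $L^2$, so its sum is asymptotically normal with this covariance. By Assumption A.2(b), the limit of (A.4) is normal with covariance $V-UV_{ps}^{-1}U^\top$. ∎

**Proof of Corollary 1.** Let $\varepsilon$ be the maximal error in the statement, and let $|W_j|$ be the number of points of $W_j$. When $\varepsilon\le1$, the Poisson likelihood gives
$$|\log\{\hat e_j(W_j)/e_j(W_j)\}|\le C\varepsilon(1+|W_j|).$$
Since $E_{j-1}e^{|W_j|}\le C$, a union bound shows that the largest number of points in a window is $O_p(M+\log T)=O_p(\log T)$. Thus $\hat\rho_{at}=\rho_{at}\{1+o_p(K/n)\}$ uniformly in $t$. As $\sum_t\rho_{at}=O_p(n)$, Theorem 1(a) applies. ∎

### B.4 Proof of Proposition 2

Let $S_t=\sum_{k=1}^{M-1}A_{t-k}$ and $F=\sum_t\xi_t\big(\sum_{k=0}^{M-1}\mu_{t-k}\big)^\top$. Expanding $A_t=\xi_t+\mu_t$ gives
$$Q_T=\sum_{|t-u|<M}A_tA_u^\top-\sum_t(\mu_t\mu_t^\top+\mu_tS_t^\top+S_t\mu_t^\top)-F-F^\top .$$
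Each $\mu_{t-k}$ is $\mathcal F_{t-M}$-measurable and has norm at most $B'$. Lemma A.2(a) therefore gives $F=O_p(MK)=o_p(K^2)$.

For $0<y\le1$,
$$-\mu_t\mu_t^\top-\mu_tS_t^\top-S_t\mu_t^\top\preceq yS_tS_t^\top+(1/y-1)B'^2I .$$
At $y=\min(1,B'/\|S_t\|)$, the right side is $H(S_t)$. Let $V^\circ$ denote $\hat V$ computed with $A_t$ in place of $\hat A_t$. We have shown that $V^\circ\succeq Q_T-o_p(K^2)I$. Furthermore,
$$\|V^\circ-Q_T\|\le C\sum_t(1+\|S_t\|)+o_p(K^2)=O_p(Mn)+o_p(K^2).$$
By Lemma A.2(c), $Mn=O(K^2)$ always, and $Mn=o(K^2)$ if $K^2/T\to\infty$.

In each of the three settings, Appendix B.3 shows that $\|\hat A_t-A_t\|\le o_p(1)\rho_t$ uniformly in $t$. The map $H$ is Lipschitz. Hence, by (A.3),
$$\|\hat V-V^\circ\|\le o_p(1)\Big(\sum_{|t-u|<M}\rho_t\rho_u+M\sum_t\rho_t\Big)=o_p(K^2).$$
The matrix statements now follow from (2), because $V_T\succeq\Sigma_T$ and $V_T-\Sigma_T\to0$ when $K^2/T\to\infty$. The coverage statement follows from Theorem 1. ∎

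### B.5 Proof of Proposition A.1

We first show that $\operatorname{Var}(\sum_tJ_t)\le C$ whenever $J_t$ is a function of $O_{t-M+1},\dots,O_t$ with $|J_t|\le Cx_t$. By (A.3) and $Ex_t\le3/K$, the covariances at lags below $2M$ contribute at most
$$C(1+Mr^M+Mn/K^2)\le C .$$
A lag $j\ge2M$ contributes at most $C\varrho(j-M+1)\sum_tEx_t^2$, and these bounds have a bounded sum.

Apply this to the coordinates of $\rho_{at}G_t1(\rho_t\le\epsilon_TK)/K$. Together with Lemma A.2(a), it shows that $\bar\beta_a$ is within $O_p(K/n)=o_p(1)$ of a nonrandom vector. Since $\bar\beta_a$ is bounded, $\bar\beta_a-b_a\to_p0$.

Next put $\xi_t'=(\tilde A_t-\mu_t)/K$. This is a function of $O_t$, has norm at most $Cx_t$, and equals $\xi_t/K$ on $\mathcal E_T$. For $0\le k<M$, apply the variance bound to the entries of $\xi'_{t-k}\xi_t'^\top/\epsilon_T$. Combining the result with (A.3) gives
$$E\Big\|\sum_t\big\{\xi'_{t-k}\xi_t'^\top-E(\xi'_{t-k}\xi_t'^\top)\big\}\Big\|\le C\min(\epsilon_T,r^k).$$
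Summing over $k$ proves (2) with $V_T=\sum_{|t-u|<M}E(\xi_t'\xi_u'^\top)$, which is bounded by (A.3). ∎

## C Sharpness of the condition

### C.1 Proof of Theorem 2

Write $\Delta_t=\rho_{1t}-\rho_{0t}$. Then $E_{t-M}\Delta_t=0$ and $n\beta^*=\sum_tE_{t-M}(\Delta_tG_t)$. We have
$$n/K^2\to0,\qquad M/K\to0 .$$
These follow from Lemma A.2(b) when $K\le n/4$, and from $M=o(T)$ otherwise.

We will use the following law of large numbers. Suppose that $y_t$ is a function of $\Delta_t$, that $0\le y_t\le|\Delta_t|/K$, and that $\sum_tEy_t\le C$. Then
$$\sum_tE_{t-M}y_t-\sum_tEy_t\to_p0. \tag{A.5}$$
Indeed, $E_{t-M}y_t$ lies in $[0,2/K]$ and depends on at most $m$ consecutive treatments. By Assumption 3(a), the variance of the sum is at most $C\sum_tE[(E_{t-M}y_t)^2]\le C/K$.

Below we draw the potential outcomes at random, independently of the treatments. The operator $E_{t-M}$ always holds them fixed.

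**Step 1: comparing $\Delta_t$ with $\rho_t$.** Write $\rho_{at}=c_{at}L_{at}$, where $c_{at}$ is $\mathcal F_{t-1}$-measurable, and put $c_t=c_{0t}+c_{1t}=E_{t-1}\rho_t$. Assumption 3 gives
$$E_{t-1}\rho_t^q\le Cc_t^q,\qquad E_{t-1}|\Delta_t|=\int|c_{1t}f_1-c_{0t}f_0|\ge\eta c_t .$$
For the second bound, suppose without loss of generality that $c_{1t}\ge c_{0t}$, and integrate over $\{f_1>f_0\}$. By (A.1) and Jensen's inequality,
$$E_{t-1}\phi(\rho_t/K)\le C\phi(c_t/K)\le C\eta^{-2}E_{t-1}\phi(|\Delta_t|/K).$$
Hence $j_T=\sum_tE\phi(|\Delta_t|/K)$ lies in $[3c_0,1]$ for some constant $c_0>0$.

We next show that if (L) holds with $|\Delta_t|$ in place of $\rho_t$, then (L) itself holds. Jensen's inequality gives $E(\eta c_t-y)_+\le E(|\Delta_t|-y)_+$. Since $x1(x>2y)\le2(x-y)_+$, the condition passes from $|\Delta_t|$ to $c_t$. For $0<\epsilon'\le1$,
$$E[\rho_t1(\rho_t>\epsilon K)]\le E[c_t1(c_t>\epsilon'K)]+C(\epsilon K)^{1-q}E[c_t^q1(c_t\le\epsilon'K)].$$
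Jensen's inequality also gives $\sum_tE\phi(c_t/K)\le1$. The last terms therefore sum to at most $C\epsilon^{1-q}(\epsilon')^{q-2}K$. Divide by $K$, and let $T\to\infty$ and then $\epsilon'\to0$.

**Step 2: part (a).** Let $\Upsilon_t$ be independent and uniform on $[-1,1]$. For $\theta\in\{0,1\}$, define potential outcomes in $\mathcal G_T$ by
$$G_t=1+\operatorname{sign}(\theta w_t-\Upsilon_t),\qquad w_t=\frac{\Delta_t}{K+|\Delta_t|}.$$
Given the treatments, the $G_t-1$ are independent signs with means $\theta w_t$. The Kullback–Leibler divergence of the law of the data at $\theta=1$ from that at $\theta=0$ is at most $\sum_tEw_t^2\le j_T\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$.

Given the treatments, $n\beta^*/K$ is a sum of independent terms bounded by $2/K$, with means $\theta E_{t-M}\phi(|\Delta_t|/K)$. By $n/K^2\to0$ and (A.5),
$$n\beta^*/K=\theta j_T+o_p(1).$$
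An estimator yields a test of $\theta$ by comparing $n\tilde\beta/K$ with $j_T/2$. The two probabilities of an estimation error of at least $c_0K/n$ therefore sum to at least $1-1/\sqrt2-o(1)$, uniformly over estimators. This exceeds $1/4$ for large $T$. A supremum over $\mathcal G_T$ is at least an average, which proves the lower bound. Proposition 1 gives the matching upper bound.

**Step 3: sufficiency in part (b).** For outcomes in $\mathcal G_T$, the vector $O_t$ is a function of $W_{t-M-m+1},\dots,W_t$. It thus satisfies the mixing condition of Proposition A.1, and Theorem 1(a) shows that statement 1 implies statement 2. Clearly 2 implies 3.

**Step 4: outcomes that depend on the large weights.** Suppose that (L) fails and that $\tilde\beta$ is normal at the minimax rate. By Step 1, there are $\epsilon>0$ and a subsequence on which $\sum_tEy_t$ is bounded away from zero, where
$$y_t=\frac{|\Delta_t|}{K}\,1(|\Delta_t|>\epsilon K).$$
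This sum is also bounded above, since $y_t\le(1+1/\epsilon)\phi(\rho_t/K)$.

Cut $\{M,\dots,T\}$ into consecutive blocks of length $M$, the last possibly shorter. Retain either the odd or the even blocks, whichever carry at least half of the sum, and reset $y_t=0$ elsewhere. Along a further subsequence, $\sum_tEy_t\to\bar y\in(0,\infty)$.

Index the retained blocks by $j=1,2,\dots$, and put $d_j=\sum_{t\in\text{block }j}E_{t-M}y_t$. Then $0\le d_j\le2M/K$. Together with (A.5), this gives
$$\sum_jd_j\to_p\bar y,\qquad \sum_jEd_j^2\to0. \tag{A.6}$$

Say that block $j$ is *hit* if it contains a time with $y_t>0$, and let $N$ be the number of blocks hit. Let $\mathcal H_j$ be the treatment history at the end of block $j$, with $\mathcal H_0$ trivial. Because alternate blocks were removed, $\mathcal H_{j-1}\subset\mathcal F_{t-M}$ for every $t$ in block $j$. Hence
$$\pi_j:=P(\text{block }j\text{ is hit}\mid\mathcal H_{j-1})\le E(d_j\mid\mathcal H_{j-1})/\epsilon .$$
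By (A.6), the martingale $\sum_j\{d_j-E(d_j\mid\mathcal H_{j-1})\}$ tends to zero in $L^2$. With $\nu=2\bar y/\epsilon$, the event $\mathcal A=\{\sum_j\pi_j\le\nu\}$ thus has probability tending to one. For $x\ge0$, the variable $(1+x)^N/\prod_j(1+x\pi_j)$ has mean one, so
$$E[1_{\mathcal A}(1+x)^N]\le e^{\nu x}. \tag{A.7}$$

Now draw independent signs $s_j$ with mean $\theta\in[-1,1]$, and denote the resulting expectation by $E^\theta$. Define potential outcomes in $\mathcal G_T$ by
$$G_t=1+s_j\operatorname{sign}(\Delta_t)\,1(y_t>0)$$
in block $j$, and $G_t=1$ outside the retained blocks. The data depend on $s_j$ only if block $j$ is hit. By (A.6),
$$n\beta^*/K=\sum_js_jd_j\to_p\theta\bar y. \tag{A.8}$$

**Step 5: analytic continuation.** Fix $u>\pi\nu/(2\bar y)$. For complex $\theta$, define the entire function
$$p_T(\theta)=E^0\Big[1_{\mathcal A}\exp\{iu(n\tilde\beta/K-\theta\bar y)\}\prod_{j\text{ hit}}(1+\theta s_j)\Big].$$
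By (A.7),
$$|p_T(\theta)|\le\exp(\nu|\theta|+u\bar y\operatorname{Im}\theta).$$
By Montel's theorem, a subsequence converges locally uniformly to an entire function $p$ satisfying the same bound.

For real $\theta\in[-1,1]$, the product in $p_T$ is the likelihood ratio of the data. Hence (A.8) gives
$$p_T(\theta)=E^\theta e^{iuX_T}+o(1),\qquad X_T=\frac nK(\tilde\beta-\beta^*).$$
Normality along every sequence in $\mathcal G_T$ implies
$$\sup_{g\in\mathcal G_T}|\operatorname{Im}E_ge^{iuX_T}|\to0,\qquad \liminf_{T\to\infty}\inf_{g\in\mathcal G_T}\operatorname{Re}E_ge^{iuX_T}>0,$$
as one sees by choosing nearly extremal sequences. Averaging over the signs shows that $p$ is real and positive on $[-1,1]$.

By the identity theorem, $p(\bar\theta)=\overline{p(\theta)}$ for all complex $\theta$. Applying the growth bound at both $\theta$ and $\bar\theta$ improves it to
$$|p(\theta)|\le\exp(\nu|\theta|-u\bar y|\operatorname{Im}\theta|).$$
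Since $\log|p|$ is subharmonic, for every $R>0$,
$$\log p(0)\le\frac1{2\pi}\int_0^{2\pi}\log|p(Re^{i\alpha})|\,d\alpha\le R\Big(\nu-\frac{2u\bar y}\pi\Big).$$
The right side tends to $-\infty$ as $R\to\infty$, contradicting $p(0)>0$. Thus 3 implies 1. ∎

### C.2 Proof of Theorem 3

**Reduction to one intervention.** Define $K_a$ by (1) with $\rho_{at}$ in place of $\rho_t$, and let (L$_a$) be the corresponding version of (L). Since
$$\phi(x)+\phi(y)\le\phi(x+y)\le2\{\phi(x)+\phi(y)\},$$
we have $\max_aK_a\le K\le4\max_aK_a$. Also,
$$\rho_t1(\rho_t>\epsilon K)\le2\sum_a\rho_{at}1(\rho_{at}>\epsilon K/2).$$
If $K_a=o(K)$, then $\sum_tE\phi(\rho_{at}/K)\le K_a/K\to0$. Thus (L) holds if each $a$ satisfies either (L$_a$) or $K_a=o(K)$. Conversely, (L) implies that
$$\ell_a:=\frac1{K_a}\sum_tE[\rho_{at}1(\rho_{at}>K_a)]\to0$$
along any subsequence on which $K_a$ is the larger scale.

We show below that $K_a=e^{M\kappa_a+o(M)}$, so a nondominant intervention has $K_a=o(K)$. It then suffices to establish (L$_a$), or $\liminf\ell_a>0$, in the relevant range of $c$.

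Fix $a$, and write $\Lambda=\Lambda_a$. Let $\rho$ have the law of $\rho_{at}$ at a uniformly chosen $t$. Let $P^{(q)}$ be the tilted law with density $\rho^q/E\rho^q$. Chernoff's bound and the differentiability of $\Lambda$ give
$$M^{-1}\log\rho\to\Lambda'(q)\quad\text{in }P^{(q)}\text{-probability}. \tag{A.9}$$
The derivative of $\{c+\Lambda(q)\}/q$ is $\{q\Lambda'(q)-\Lambda(q)-c\}/q^2$. Its numerator is nondecreasing by convexity, and equals $\Lambda'(1)-c$ at $q=1$ and $I_a-c$ at $q=2$.

**Part (a).** Let $q_*$ attain $\kappa_a$. The difference $\Lambda'(q_*)-\kappa_a$ is zero if $1<q_*<2$, nonnegative if $q_*=1$, and nonpositive if $q_*=2$. With $x=\rho e^{-M\kappa_a}$,
$$nE\phi(x)=e^{o(M)}E^{(q_*)}[\phi(x)x^{-q_*}].$$
The integrand lies between $\frac12\min(x^{2-q_*},x^{1-q_*})$ and $1$. By (A.9), its expectation is $e^{o(M)}$ in all three cases. Then (A.1) gives $K_a=e^{M\kappa_a+o(M)}$, which proves the formula for $K/n$.

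If $c>\Lambda'(1)$, the derivative at $q=1$ is negative, so $\kappa_a<c$. If $c<\Lambda'(1)$, then (A.9) gives
$$nE\phi(\rho/n)\ge\tfrac12P^{(1)}(\rho>n)\to\tfrac12,$$
so $K_a\asymp n$.

If $c>I_a$, some $q>2$ satisfies $c+\Lambda(q)<q\kappa_a$. Hence $nE\rho^q/K_a^q\to0$, and Markov's inequality gives (L$_a$).

**Part (b).** The $L_{at}$ are now independent and identically distributed, and $\Lambda(q)=\log EL_{at}^q$ is smooth and strictly convex. If $c<\Lambda'(1)$, then $K_a\le n$ gives $\ell_a\ge P^{(1)}(\rho>n)\to1$.

It remains to treat $\Lambda'(1)\le c\le I_a$. In this range, $\Lambda'(q_*)=\kappa_a$, and $q_*=2$ exactly when $c=I_a$. Choose $q_T\to q_*$ such that $M\Lambda'(q_T)=\log K_a$. Write $P'=P^{(q_T)}$, with expectation $E'$.

Under $P'$, the variable $S=\log(\rho/K_a)$ is a sum of $M$ independent, identically distributed, centered terms. Their variance tends to $\Lambda''(q_*)>0$, and their third absolute moment is bounded. The Berry–Esseen theorem gives constants $C$ and $w$ such that
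$$\sup_xP'(x<S\le x+1)\le\frac C{\sqrt M},\qquad P'(x<S\le x+w)\ge\frac1{\sqrt M}. \tag{A.10}$$
The second bound holds for each fixed $x$ once $T$ is large. With $\omega_T=nE\rho^{q_T}/K_a^{q_T}$, a change of measure gives
$$1=\omega_TE'[\phi(e^S)e^{-q_TS}],\qquad \frac n{K_a}E[\rho1(\rho>\epsilon K_a)]=\omega_TE'[e^{(1-q_T)S}1(S>\log\epsilon)]. \tag{A.11}$$

Suppose that $q_*=2$. For any fixed integer $k$ and all large $T$, the first integrand in (A.11) is at least $1/4$ on $(-kw,0]$. By (A.10), $1\ge k\omega_T/(4\sqrt M)$. As $k$ is arbitrary, $\omega_T=o(\sqrt M)$. Summing the upper bound in (A.10) over unit intervals shows that the second expression in (A.11) is at most $C_\epsilon\omega_T/\sqrt M\to0$. Thus (L$_a$) holds at the critical value.

Suppose that $q_*<2$. The lower bound in (A.10) gives $\ell_a\ge e^{-w}\omega_T/\sqrt M$. The upper bound then gives
$$1\le\ell_a+\omega_TE'[e^{(2-q_T)S}1(S\le0)]\le\ell_a+C\omega_T/\sqrt M\le(1+Ce^{w})\,\ell_a .$$
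Hence $\liminf\ell_a>0$, which completes the proof. ∎
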